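# Exact Criticality without Fine-Tuning in Nonlinear Recurrent Neural Networks: A Mean-Field Critical Phase from Heavy-Tailed Time Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Hu observed that the effective connection strength $g_{\rm eff}$ of a chaotic random network stays close to its critical value 1, and suggested this as a route to brain criticality without fine-tuning. In their model a gap to criticality always remains. We show that the gap can close exactly on an open set of parameters, with fixed, independent connections and no adaptive mechanism. We study monotone solutions of the stationary mean-field equation of a tanh rate network whose time constants have a tail $\mathbb P(\tau>s)\sim As^{-\alpha}$.

For $\alpha<1/2$, we prove that fluctuating solutions exist and that all of them have $g_{\rm eff}=1$, for every connection strength in an interval $1<g<g_*$ and all sufficiently weak input. Their autocorrelation is of order $t^{-\alpha/2}$. For Pareto time constants with $\alpha<1/\pi$, the interval is the whole range $g>1$. The threshold is sharp at the onset of autonomous activity: for $\alpha>1/2$ there is a gap just above $g=1$. For $\alpha>2/3$ there is a gap at all parameters. The mechanism is a Pohozaev obstruction, which rules out every noncritical solution. Finally, within the covariance matrix ansatz of Shen and Hu, the principal component variances in the critical phase decay with rank exponent $3/4$, independently of the parameters.

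## 1 Introduction

Fits of random network models to large neural recordings often place the network close to an instability (Hu and Sompolinsky, 2022; Morales et al., 2023; Pachitariu et al., 2026). In a linear network this requires the connection strength to be tuned, and the need for tuning is hard to remove (Chen and Bialek, 2024).

Shen and Hu (2025) proposed that nonlinear dynamics may do the tuning. They argued that the covariance of a nonlinear random network is that of a linear network with connection strength $g_{\rm eff}=g\langle\phi'\rangle$, where $\langle\phi'\rangle$ is the mean neuronal gain. Clark (2026) has since derived this ansatz by the cavity method. Shen and Hu also found that $g_{\rm eff}$ remains near 1 in the chaotic regime. It does not reach 1, however. They proved that $g_{\rm eff}<1$ whenever there is input noise, and $g_{\rm eff}$ tends to $1/\sqrt{\pi-2}\approx0.936$ at strong coupling (Clark et al., 2023). Correlations therefore decay exponentially, and the power law in the covariance spectrum is cut off. This leaves open whether ongoing activity alone can make a fixed random network exactly critical over a range of parameters.

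Known routes to an extended critical regime use other ingredients. Some add feedback on the synapses or the gain (Levina et al., 2007; Magnasco et al., 2009; McClain et al., 2026). Others rely on rare regions in a modular architecture (Moretti and Muñoz, 2013). Symmetric connections give the marginal dynamics of spin glasses (Sompolinsky and Zippelius, 1982), but that phase is fragile under asymmetry (Crisanti and Sompolinsky, 1987). The closest models to ours are random networks with richer single-neuron filters (Muscinelli et al., 2019; Beiran and Ostojic, 2019) or heterogeneous self-couplings (Stern et al., 2023). These produce new time scales, but to our knowledge no phase with $g_{\rm eff}=1$ has been found in them.

Here we prove that the stationary mean-field theory has such a phase when the neurons differ only in their time constants, provided that these have a tail exponent $\alpha<1/2$. Fluctuating solutions with $g_{\rm eff}>1$ never exist, and for such tails a scaling identity excludes $g_{\rm eff}<1$ as well. Since fluctuating solutions do exist, they must be critical. Like Shen and Hu, we work with the stationary mean-field equation and its monotone solutions. We do not prove that a finite network relaxes to these solutions.

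Section 2 introduces the model. Section 3 establishes the critical phase and its threshold. Section 4 derives the covariance spectrum in this phase from the covariance matrix ansatz. The proofs are in the appendices.

## 2 Neural network model

We consider $N$ rate neurons,

$$
\tau_i\frac{dr_i}{dt}=-r_i+\phi(x_i),\qquad x_i=\sum_{j=1}^NJ_{ij}r_j+\sigma u_i(t),\qquad \phi=\tanh . \tag{2.1}
$$

The connections $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables. The time constants $\tau_i\in(0,\infty)$ are i.i.d. and independent of $\mathbf J$. The inputs $u_i$ are independent stationary Gaussian processes with autocorrelation $b(t)=e^{-|t|}/2$. When all $\tau_i=1$, the currents satisfy $\dot{\boldsymbol x}=-\boldsymbol x+\mathbf J\phi(\boldsymbol x)+\boldsymbol\xi$ with white noise of strength $\sigma$. This is the model of Shen and Hu.

In mean-field theory (Sompolinsky et al., 1988; Schuecker et al., 2018), each current is a centered Gaussian process with autocorrelation $C(t)$ and variance $v=C(0)$. Let

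$$
f(y)=\mathbb E[\phi(x)\phi(x')],
$$

where $x,x'$ are centered Gaussians with variance $v$ and covariance $y$. The function $f$ depends on the solution through $v$. Averaging the autocorrelation of $r_j$ over the population gives the stationary mean-field equation

$$
C=g^2\,k*f(C)+\sigma^2b, \tag{2.2}
$$

where the kernel and its Fourier transform are

$$
k(t)=\mathbb E\,\frac{e^{-|t|/\tau}}{2\tau},\qquad K(\omega)=\mathbb E\,\frac1{1+\omega^2\tau^2}.
$$

We call a function *unimodal* if it is even, nonnegative and nonincreasing on $(0,\infty)$. A **fluctuating solution** is a continuous, positive definite, unimodal and nonconstant solution of (2.2). For identical time constants, this is the branch that describes the chaotic and noise-driven states. Its effective connection strength is

$$
g_{\rm eff}=g\,a(v),\qquad a(v)=\mathbb E\,\phi'(\sqrt v\,Z),\qquad Z\sim\mathcal N(0,1).
$$

We say that the time constants have *tail exponent* $\alpha>0$ if, for some $A>0$,

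$$
\mathbb P(\tau>s)\sim As^{-\alpha}\qquad(s\to\infty). \tag{2.3}
$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants, which may depend on the parameters and on the solution.

## 3 Effective connection strength and the critical phase

### 3.1 Bounds for arbitrary time constants

**Theorem 1.** *Let the time constants have any distribution. A fluctuating solution exists if $\sigma>0$ or $g>1$. Every fluctuating solution satisfies $C(t)\to0$ as $t\to\infty$, and $g_{\rm eff}\le1$. If $g_{\rm eff}<1$, then $C$ is integrable. If $\sigma=0$, then $g_{\rm eff}^2>2/\pi$.*

Self-sustained activity is therefore never far from critical. For $\sigma=0$, these solutions also meet the classical mean-field criterion for chaos (Appendix B).

### 3.2 Exact criticality

Our main result is the following.

**Theorem 2.** *Let the tail exponent satisfy $0<\alpha<1/2$. There is $g_*\in(1,\infty]$ with the following property. For each compact interval $I\subset(1,g_*)$ there are $\sigma_*>0$ and $M<\infty$ such that, for all $g\in I$ and $0\le\sigma\le\sigma_*$:*

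*(i) Every fluctuating solution has*
$$g_{\rm eff}=1 .$$

*(ii) Every fluctuating solution satisfies $C(t)\asymp t^{-\alpha/2}$ as $t\to\infty$. Its total power at frequencies below $\omega$ is $\asymp\omega^{\alpha/2}$ as $\omega\to0$.*

*(iii) If the distribution of $\tau$ is replaced by any distribution within total variation distance $\varrho$, every fluctuating solution has $0\le1-g_{\rm eff}^2\le M\varrho$.*

*If in addition $s^\alpha\,\mathbb P(\tau>s)$ is nondecreasing and $\alpha<1/\pi$, one can take $g_*=\infty$.*

The last statement covers the Pareto distribution, $\mathbb P(\tau>s)=s^{-\alpha}$ for $s\ge1$. By (iii), capping the time constants at $\tau_{\max}$ leaves a gap of at most $O(\tau_{\max}^{-\alpha})$.

In the critical phase the variance is the unique root of $g\,a(v)=1$. It depends neither on the input strength nor on the distribution of time constants. Any variance added by the input is exactly offset by a loss of recurrent variance.

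The slow decay in (ii) is a collective effect. It describes the current of every neuron, including the fastest. By Theorem 1, a subcritical network with the same time constants has an integrable autocorrelation. In the critical phase the power spectrum is, in integrated form, of type $1/\omega^{1-\alpha/2}$.

### 3.3 Sharpness of the threshold

**Theorem 3.** *(i) If the tail exponent satisfies $\alpha>1/2$ and $\sigma=0$, there is $g_1>1$ such that every fluctuating solution with $1<g<g_1$ has $g_{\rm eff}<1$.*

*(ii) If $\mathbb P(\tau>s)=O(s^{-\alpha})$ for some $\alpha>2/3$, every fluctuating solution has $g_{\rm eff}<1$, for all $g$ and $\sigma$.*

Thus a power-law distribution of time constants, even one with infinite mean, is not enough by itself.

### 3.4 Interpretation

The origin of the value $1/2$ can be seen heuristically. For $\sigma=0$, small amplitudes and long times, (2.2) reduces to

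$$
\bigl(1-g_{\rm eff}^2\bigr)C+A'\,|\partial_t|^{\alpha}C=\beta\,C^3,\qquad A',\beta>0 .
$$

When $g_{\rm eff}<1$, this is the ground state equation of a fractional nonlinear Schrödinger equation in one dimension. For $\alpha<1$, localized solutions exist only if the power 3 is below the Sobolev exponent $(1+\alpha)/(1-\alpha)$, that is, only if $\alpha>1/2$ (see Frank and Lenzmann, 2013). The obstruction is the identity of Pohozaev (1965), whose fractional versions are well known (Ros-Oton and Serra, 2014).

Above the Sobolev exponent, the equation *without* the first term is expected to have slowly decaying solutions of every amplitude, as in the classical Lane–Emden problem (Joseph and Lundgren, 1973). The amplitude is then free to satisfy $g\,a(v)=1$ as $g$ varies. This is why criticality occupies an interval.

Our proof does not use this approximation. It rests on a localized Pohozaev inequality for the full equation (Appendix C), which remains valid for slowly decaying solutions and at strong coupling.

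## 4 Covariance spectrum

Following Shen and Hu, write $\phi(\boldsymbol x)=a\mathbf J\boldsymbol r+\boldsymbol w$. Their ansatz treats the residuals $w_i$ as uncorrelated across neurons. For (2.1) it gives the equal-time covariance of the firing rates $\phi(x_i)$ as

$$
\Sigma=\int W(\omega)W(\omega)^*\,S(d\omega),\qquad W(\omega)=\bigl(1-g_{\rm eff}XD(\omega)\bigr)^{-1},\qquad D(\omega)=\frac1{1+i\omega\tau}. \tag{4.1}
$$

Here $X$ stands for $\mathbf J/g$ and $\tau$ for $\operatorname{diag}(\tau_i)$. The measure $S$ is the spectral measure of the residual autocorrelation $f(C)-a^2C+a^2\sigma^2b$.

We take (4.1) at $N=\infty$, where $X$ is a standard circular element free from $\tau$, in an algebra with normalized trace $\operatorname{tr}$ (Nica and Speicher, 2006). The integral converges in the $L^1$ norm of this trace. The fraction of eigenvalues above $\lambda$ is $\mathcal N_\Sigma(\lambda)=\operatorname{tr}\mathbf 1_{(\lambda,\infty)}(\Sigma)$.

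**Theorem 4.** *For every fluctuating solution in the critical phase of Theorem 2(i), the operator (4.1) satisfies*

$$
\mathcal N_\Sigma(\lambda)\asymp\lambda^{-4/3}\qquad(\lambda\to\infty).
$$

*Equivalently, the eigenvalue at relative rank $s$ is $\asymp s^{-3/4}$ as $s\to0$.*

This power law has no upper cutoff. The second moment diverges, so the relative participation ratio dimension is zero.

For comparison, linear networks tuned to instability have rank exponent $2/3$ with symmetric connections (Pachitariu et al., 2026). With independent connections the exponent is $4/3$ in continuous time (Feng, 2026) and $2$ in discrete time (Zavatone-Veth, 2026). The exponent in Theorem 4 differs because the effective noise is generated by the cubic part of the nonlinearity and is itself scale-free.

## 5 Discussion

At the level of stationary mean-field theory, the mechanism proposed by Shen and Hu can produce exact criticality. Sufficiently diverse time constants turn their near-critical regime into a critical phase, which persists under changes of connection strength and under weak input.

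The rank exponent $3/4$ is close to the values of about 0.75–0.8 reported for several regions of the mouse brain (Pachitariu et al., 2026). Theorem 4 shows that, within the ansatz, such an exponent requires neither symmetric connections nor tuning. It does not show that the brain uses this mechanism. Tails with $\alpha<1/2$ are very broad, and whether neural circuits have them is an empirical question.

Several mathematical questions remain. We have not proved that the fluctuating solution is unique or that it attracts the time-dependent dynamics. Theorem 4 concerns the ansatz (4.1), which we have not derived from the finite network. Theorems 1–3 do not use that ansatz. We also leave open the case $\alpha=1/2$, and the range $1/2<\alpha\le2/3$ with input or away from onset.

# Appendix

We write $\gamma=g_{\rm eff}$ and $\hat u(\omega)=\int e^{-i\omega t}u(t)\,dt$. We often use the fact that a convolution of unimodal functions is unimodal.

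## A Properties of the nonlinearity and the kernel

**The nonlinearity.** The Hermite expansion gives, for $0\le y\le v$,

$$
g^2f(y)=\gamma^2y+h(y),\qquad h(y)=\sum_{n=3,5,\dots}\beta_ny^n,\qquad \beta_n=\frac{g^2}{n!}\bigl(\mathbb E\,\phi^{(n)}(x)\bigr)^2 .
$$

Since $\phi'$ decreases with $|x|$, we have $\mathbb E\,\phi'''(x)=\operatorname{Cov}(\phi'(x),x^2)/v^2<0$. Thus $\beta_3>0$, $f$ is strictly convex, and $h(y)\asymp y^3$ on $[0,v]$. Set $\varepsilon=h(v)/v$, so that $h(y)\le\varepsilon y$.

Price's theorem gives $f'(y)=\mathbb E[\phi'(x)\phi'(x')]$. Write $x'=\rho x+\sqrt{1-\rho^2}\,z$, where $\rho=y/v<1$ and $z$ is an independent copy of $x$. Unimodality, followed by a comparison of Gaussian densities, gives

$$
\mathbb E_z\,\phi'(x')\le\mathbb E\,\phi'\bigl(\sqrt{1-\rho^2}\,z\bigr)\le\frac{a}{\sqrt{1-\rho^2}} .
$$

Hence $f'(y)\le a^2/\sqrt{1-\rho^2}$. Integrating over $y$ yields

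$$
g^2f(v)\le\frac\pi2\gamma^2v,\qquad\text{that is,}\qquad\varepsilon\le\Bigl(\frac\pi2-1\Bigr)\gamma^2 . \tag{A.1}
$$

By (2.2), $v\le g^2\,\mathbb E\tanh^2(\sqrt vZ)+\sigma^2/2$. The expectation is less than both 1 and $v$, so $v\to0$ as $(g,\sigma)\to(1,0)$. Taylor's theorem gives $h(v)=\beta_3v^3+O(v^5)$, and $\beta_3\to2/3$. Consequently

$$
\varepsilon\to0\quad\text{and}\quad\frac{\beta_3v^3}{h(v)}\to1\qquad\text{as }(g,\sigma)\to(1,0), \tag{A.2}
$$

uniformly over solutions and over distributions of $\tau$.

**The kernel.** The function $k$ is a probability density, strictly decreasing on $(0,\infty)$. For $\omega\ne0$ we have $0<K<1$ and $0\le-\omega K'\le1/2$. With $w(y)=2y/(1+y^2)^2$ and $\omega>0$,

$$
1-K(\omega)=\int_0^\infty\mathbb P(\tau>y/\omega)\,w(y)\,dy,\qquad-\omega K'(\omega)=\int_0^\infty\mathbb P(\tau>y/\omega)\,(yw)'\,dy . \tag{A.3}
$$

Assume (2.3) with $\alpha<1$. Dominated convergence and the identity $\int y^{-\alpha}(yw)'=\alpha\int y^{-\alpha}w$ give

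$$
1-K(\omega)\asymp\min(1,|\omega|^\alpha),\qquad\lim_{\omega\to0}\frac{-\omega K'}{1-K}=\alpha . \tag{A.4}
$$

If $s^\alpha\mathbb P(\tau>s)$ is nondecreasing, (A.3) shows that $\omega^{-\alpha}(1-K)$ is nonincreasing. In that case

$$
-\omega K'\le\alpha(1-K)\qquad\text{for all }\omega\neq0 . \tag{A.5}
$$

## B Proof of Theorem 1

**An a priori inequality.** For $t,s>0$ let $k_-(t,s)=k(t-s)-k(t+s)>0$, and let $\Lambda_T$ be the norm of this symmetric kernel on $L^2(0,T)$. As $T\to\infty$, $\Lambda_T$ increases to the norm of convolution with $k$ on odd functions, which is $\sup K=1$.

Let $C$ be a fluctuating solution, and put

$$
d(t)=C(t-1)-C(t+1),\qquad e(t)=g^2\bigl[f(C(t-1))-f(C(t+1))\bigr].
$$

Both functions are odd, nonnegative for $t>0$, and not identically zero. By (2.2), $d\ge k_-e>0$ on $(0,\infty)$. By convexity, $e\ge g^2f'(C(T+1))\,d$ on $(0,T)$. The Schur test with test function $d$ gives

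$$
g^2f'\bigl(C(T+1)\bigr)\,\Lambda_T\le1 . \tag{B.1}
$$

Let $q=C(\infty)$. Then (2.2) gives $q=g^2f(q)$, and (B.1) gives $g^2f'(q)\le1$. If $q>0$, strict convexity would give $g^2f'(q)>1$. Hence $q=0$ and $\gamma^2=g^2f'(0)\le1$.

**Existence.** Consider the positive definite unimodal functions with $C(0)\le g^2+\sigma^2/2$ and

$$
|C(t+s)-C(t)|\le g^2\|k(\cdot+s)-k\|_1+\sigma^2|s|/2 . \tag{B.2}
$$

They form a convex set that is compact under locally uniform convergence. The right side of (2.2) maps this set continuously into itself, because $f\le1$, $f$ has nonnegative Taylor coefficients, and $K\ge0$. The Schauder–Tychonoff theorem gives a fixed point. If $\sigma>0$, the term $\sigma^2b$ makes it nonconstant.

Now let $g>1$, and take a convergent sequence of these solutions as $\sigma\downarrow0$. The function $a(v)$ decreases from 1 to 0, so $\gamma\le1$ implies

$$
v\ge v_g>0,\qquad\text{where }g\,a(v_g)=1 . \tag{B.3}
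$$

The limit solves (2.2) with $\sigma=0$ and inherits (B.1) and (B.3). As above, it tends to zero at infinity. It is therefore nonconstant.

**The remaining claims.** If $\gamma<1$, then $g^2f(C)\le\rho\,C+g^2\mathbf 1_{[-R,R]}$ for some $\rho<1$ and $R<\infty$. Thus $C\le\rho\,k*C+u$ with $u$ integrable. Iteration gives $C\le\sum_{j\ge0}\rho^jk^{*j}*u$, which is integrable.

If $\sigma=0$, then (2.2) gives $v<g^2f(v)$, and (A.1) gives $\gamma^2>2/\pi$. ∎

**Remark on chaos.** Put $V=g^2f'(C)$. For identical time constants, the criterion of Sompolinsky et al. (1988) says that the operator $u\mapsto V^{1/2}\,k*(V^{1/2}u)$ has norm greater than 1. Their argument verifies this condition for any $k$ when $\sigma=0$. Indeed, $C'$ is integrable and satisfies $C'=k*(VC')$. Splitting $k$ into a bounded part and a part with small integral shows that $C'$ is bounded. So $V^{1/2}C'$ is an $L^2$ eigenfunction with eigenvalue 1. It changes sign and $k>0$, so its absolute value has Rayleigh quotient greater than 1.

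## C A localized Pohozaev inequality

In this appendix the distribution of $\tau$ is arbitrary. Let $C$ be a fluctuating solution. Let $m$ and $\nu$ be the spectral measures of $C$ and $h(C)$, normalized so that $C(t)=\int e^{i\omega t}m(d\omega)$. Equation (2.2) becomes

$$
(1-\gamma^2K)\,m=K\nu+\sigma^2\hat b\,\frac{d\omega}{2\pi}. \tag{C.1}
$$

Since $C\to0$, the measure $m$ has no atom at zero, and so $k^{*j}*C\to0$ as $j\to\infty$. Iterating (2.2) therefore gives, even when $\gamma=1$,

$$
C=G*h(C)+C_\sigma,\qquad G=\sum_{j\ge1}\gamma^{2(j-1)}k^{*j},\qquad C_\sigma=\sigma^2(b+\gamma^2G*b). \tag{C.2}
$$

All these functions are unimodal. For $\omega\ne0$ we write $\hat G=K/(1-\gamma^2K)$.

**Proposition C.1.** *Suppose that there are constants $\alpha',B\ge0$ such that*

$$
-\omega\hat G'(\omega)\le\alpha'\hat G(\omega)+B\qquad(\omega\ne0), \tag{C.3}
$$

$$
\theta:=\frac12-\alpha'-B\varepsilon>0,\qquad E:=\int C\,h(C)\,dt>\frac{4\|C_\sigma\|_2^2}{\theta^2}, \tag{C.4}
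$$

*where $E=\infty$ is allowed. Then $\gamma=1$, and for all large $T$,*

$$
\int_0^TC(t)^3\,dt\lesssim T\,C(T)^3 . \tag{C.5}
$$

**Proof.** *Step 1: truncation.* Fix $T>0$, let $y_T=C(T)$, and split $h(C)=p+p_2$, where

$$
p=\bigl(h(C)-h(y_T)\bigr)_+,\qquad p_2=\min\bigl(h(C),h(y_T)\bigr).
$$

The function $p$ is continuous, unimodal and supported in $[-T,T]$. Put $C_1=G*p$ and $C_2=G*p_2$, so that $C=C_1+C_2+C_\sigma$.

Since $p_2$ is constant on $[-T,T]$, we have $p_2(s-T)\ge p_2(s)$ for all $s>0$. It follows that $C_2(T)\ge\int_0^\infty Gp_2=C_2(0)/2$. Hence

$$
0\le C_2\le2y_T . \tag{C.6}
$$

*Step 2: the dilation identities.* For bounded $u$, define the linear functional

$$
\mathcal D[u]=\int u\,d(tp).
$$

If $u$ is continuous and unimodal, then $\mathcal D[u]=-\int tp\,du\ge0$. Summing over the terms of $G$ shows that $\mathcal D[C_2]\ge0$ and $\mathcal D[C_\sigma]\ge0$.

The chain rule and an integration by parts give

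$$
\mathcal D[C]=\int_{-T}^T\Phi(C(t))\,dt,\qquad\Phi(y)=\int_{y_T}^y\bigl(h(z)-h(y_T)\bigr)\,dz . \tag{C.7}
$$

For $y\ge y_T$ we have $y^{n+1}-y_T^{n+1}\le(y+y_T)(y^n-y_T^n)$. Since $h$ contains only powers $n\ge3$, with nonnegative coefficients, this implies

$$
\mathcal D[C]\le\frac14\int p\,(C+y_T). \tag{C.8}
$$

The measure $d(tp)$ has Fourier transform $-\omega\hat p'$. Parseval's formula and an integration by parts in $\omega$ give

$$
\mathcal D[k^{*j}*p]=\frac12\int(\omega K^j)'\,\hat p^{\,2}\,\frac{d\omega}{2\pi}.
$$

To justify this, insert a factor $e^{-\eta\omega^2}$ and let $\eta\downarrow0$, using that $(\omega K^j)'$ is bounded and $\hat p\in L^2$.

We now sum over $j$ with weights $\gamma^{2(j-1)}$. The terms containing $K^j$ add up to $\frac12\int pC_1<\infty$, and the terms containing $\omega(K^j)'$ all have the same sign. Therefore

$$
\mathcal D[C_1]=\frac12\int pC_1+\frac12\int\omega\hat G'\,\hat p^{\,2}\,\frac{d\omega}{2\pi},\qquad\int pC_1=\int\hat G\,\hat p^{\,2}\,\frac{d\omega}{2\pi}. \tag{C.9}
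$$

Steps 1 and 2 have not used (C.3) or (C.4).

*Step 3: the inequality.* By (C.3), (C.6), (C.9) and $p\le\varepsilon C$,

$$
\mathcal D[C]\ge\mathcal D[C_1]\ge\frac{1-\alpha'}2\int p\,(C-2y_T-C_\sigma)-\frac{B\varepsilon}2\int pC .
$$

Comparing with (C.8) gives

$$
\theta\int pC\le\frac52\,y_T\int p+\int pC_\sigma .
$$

Since $\varepsilon<1$ by (A.1), the last term is at most $(\int pC)^{1/2}\|C_\sigma\|_2$. As $T\to\infty$, $\int pC$ increases to $E$. By (C.4), the last term is therefore at most $\frac\theta2\int pC$ for large $T$. With $R=5/\theta$, we obtain

$$
\int p\,(C-Ry_T)\le0 .
$$

The factor $C-Ry_T$ exceeds $Ry_T$ where $C>2Ry_T$, and it is at least $-Ry_T$ elsewhere. Hence

$$
\int_{\{C>2Ry_T\}}p\le\int_{\{C\le2Ry_T\}}p\lesssim Ty_T^3 .
$$

Since $\int_{-T}^Th(C)=\int p+2Th(y_T)$, this proves (C.5).

*Step 4: criticality.* By (C.5), $C(T)\gtrsim T^{-1/3}$, so $C$ is not integrable. Theorem 1 now gives $\gamma=1$. ∎

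## D Proof of Theorem 2

### D.1 Exact criticality

We verify the hypotheses of Proposition C.1 uniformly over solutions. For every $\gamma\le1$,

$$
-\omega\hat G'=\frac{-\omega K'}{(1-\gamma^2K)^2}\le\hat G\,\frac{-\omega K'}{K(1-K)} . \tag{D.1}
$$

Choose $\alpha'\in(\alpha,1/2)$. By (A.4), the last fraction is at most $\alpha'$ on some interval $0<|\omega|\le\omega_0$. Outside this interval, the middle expression is at most $B=(1-K(\omega_0))^{-2}$. This proves (C.3), with constants that depend only on the distribution of $\tau$. By (A.2), there is $g_*>1$ such that $\theta$ is bounded below by a positive constant for $1<g<g_*$ and small $\sigma$.

If $s^\alpha\mathbb P(\tau>s)$ is nondecreasing, (A.5) gives instead

$$
-\omega\hat G'\le\frac{\alpha}{1-\gamma^2K}\le\alpha(\hat G+1).
$$

We may then take $\alpha'=B=\alpha$. By (A.1), $\theta\ge(1-\pi\alpha)/2$ for all $g$ and $\sigma$. When $\alpha<1/\pi$, this allows $g_*=\infty$.

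Now let $g\in I$ and $\sigma\le1$. By (B.3), $v$ lies in a fixed compact subset of $(0,\infty)$, so $\beta_3$ is bounded below. Every solution satisfies (B.2), so $C\ge v/2$ on a fixed interval around zero. Hence $E$ is bounded below by a positive constant. On the other hand,

$$
\|C_\sigma\|_2^2\le\sigma^4\int\frac{\hat b^2}{(1-K)^2}\,\frac{d\omega}{2\pi}, \tag{D.2}
$$

and the integral is finite because $\alpha<1/2$. Thus (C.4) holds for all sufficiently small $\sigma$, which proves (i).

### D.2 Perturbing the time constants

Let tildes refer to the perturbed distribution. Then

$$
|\tilde K-K|\le\varrho,\qquad|\omega\tilde K'-\omega K'|\le\varrho,\qquad\|\tilde k-k\|_1\le2\varrho .
$$

Suppose that a perturbed solution has $1-\gamma^2>M\varrho$, so that $\varrho<1/M$. With this value of $\gamma$, put $\tilde G=\tilde K/(1-\gamma^2\tilde K)$ and $\hat G=K/(1-\gamma^2K)$. Both denominators exceed $M\varrho$, so their ratio is $1+O(1/M)$. It follows that

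$$
-\omega\tilde G'\le\bigl(1+O(1/M)\bigr)(\alpha'\hat G+B)+\frac{1+\tilde G}M,\qquad\hat G\le\bigl(1+O(1/M)\bigr)\tilde G+\frac1M .
$$

Thus (C.3) holds for the perturbed distribution, with $\alpha'$ and $B$ increased by $O(1/M)$.

The bounds on $\varepsilon$ and $v$ do not depend on the distribution. The right side of (B.2) increases by $O(1/M)$, and that of (D.2) by a factor $1+O(1/M)$. For large $M$ and small $\sigma_*$, condition (C.4) therefore still holds. Proposition C.1 gives $\gamma=1$, a contradiction. This proves (iii).

### D.3 Decay of the autocorrelation

Let $\psi_T$ be the Gaussian density with $\hat\psi_T=e^{-\omega^2T^2}$. For a unimodal function $u$, put $\bar u(T)=\int\psi_Tu$. Then

$$
u(T)\lesssim\bar u(T)\lesssim\frac1T\int_0^Tu,\qquad\bar u(2T)\ge\tfrac12\bar u(T). \tag{D.3}
$$

We write $\bar h$ for this average of $h(C)$.

*Upper bound.* For $\gamma=1$, (C.1) implies $\nu\le(1-K)(m+\nu)$. Also $(1-K)e^{-\omega^2T^2}\lesssim T^{-\alpha}e^{-\omega^2T^2/4}$. With Jensen's inequality, these give

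$$
\beta_3\bar C(T)^3\le\bar h(T)\lesssim T^{-\alpha}\bar C(T/2)\lesssim T^{-\alpha}\bar C(T).
$$

Therefore

$$
C(T)\lesssim\bar C(T)\lesssim T^{-\alpha/2}. \tag{D.4}
$$

This argument uses only $\gamma=1$ and $1-K\lesssim|\omega|^\alpha$.

*Lower bound.* By (C.5), (D.3) and Hölder's inequality, for large $T$,

$$
\bar C(T)\asymp C(T),\qquad\bar h(T)+T^{-1}\lesssim C(T)^3 .
$$

By (A.4), $(1-e^{-3\omega^2T^2})/(1-K)\lesssim T^\alpha$ for $T\ge1$. Equation (C.1) then gives

$$
\bar C(T)-\bar C(2T)=\int e^{-\omega^2T^2}\bigl(1-e^{-3\omega^2T^2}\bigr)\,m(d\omega)\lesssim T^\alpha\bigl(\bar h(T)+T^{-1}\bigr)\lesssim T^\alpha\bar C(T)^3 .
$$

Set $z(T)=T^\alpha\bar C(T)^2$. The last display says that $\bar C(2T)/\bar C(T)\ge1-O(z(T))$. Since $2^\alpha>1$, there is $z_0>0$ such that $z(2T)\ge z(T)$ whenever $T$ is large and $z(T)\le z_0$. In all cases $z(2T)\ge z(T)/4$, by (D.3). By induction,

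$$
z(2^jT_0)\ge\min\bigl(z(T_0),z_0/4\bigr)>0\qquad(j\ge0)
$$

for a fixed large $T_0$. Monotonicity of $C$ gives $C(T)\gtrsim T^{-\alpha/2}$.

*Low-frequency power.* Let $\mu$ be a finite measure with $\int e^{-\omega^2T^2}\mu(d\omega)\asymp T^{-\kappa}$, where $\kappa>0$. Then $\mu([-\omega,\omega])\asymp\omega^\kappa$ for small $\omega$. The upper bound is immediate. For the lower bound, sum the upper bound over dyadic shells: for a large constant $L$, frequencies beyond $L/T$ carry at most half of the integral.

Applying this to $m$ completes the proof of (ii). ∎

Since $3\alpha/2<1$, we also have $\bar h(T)\asymp T^{-3\alpha/2}$. Hence

$$
\nu([-\omega,\omega])\asymp\omega^{3\alpha/2}\qquad(\omega\to0). \tag{D.5}
$$

## E Proof of Theorem 3

**Part (ii).** We may assume $2/3<\alpha<1$. By (A.3), $1-K\lesssim|\omega|^\alpha$. Suppose that $\gamma=1$, so that (D.4) holds.

The function $h(C)$ is positive and continuous, so it dominates a positive multiple of $\chi(t)=(1-|t|)_+$. Since $\hat\chi\ge0$, (C.2) and termwise use of Parseval's formula give

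$$
\bar C(T)\gtrsim\int e^{-\omega^2T^2}\,\hat G\,\hat\chi\,d\omega\gtrsim T^{\alpha-1}.
$$

This contradicts (D.4), because $\alpha-1>-\alpha/2$.

**Part (i).** By part (ii), we may assume $1/2<\alpha\le2/3$. Suppose that $\sigma=0$ and $\gamma=1$. By (D.4), $E=\int Ch(C)$ is finite.

Choose $\alpha'\in(1/2,\alpha)$. For $\gamma=1$, (D.1) is an equality. By (A.4), there is then a constant $B$, depending only on the distribution of $\tau$, with

$$
-\omega\hat G'\ge\alpha'\hat G-B .
$$

We use Steps 1 and 2 of Appendix C. Equation (C.9) gives $\mathcal D[C_1]\le\frac12(1-\alpha'+B\varepsilon)E$. By (C.6) and (D.4),

$$
\mathcal D[C_2]\le4y_T\sup_{0<t<T}t\,p(t)\lesssim T^{-\alpha/2}\,T^{1-3\alpha/2}\longrightarrow0 .
$$

By (C.7) and monotone convergence, $\mathcal D[C]\to\int H(C)$, where $H(y)=\int_0^yh$. Since $h(y)/y^3$ is nondecreasing,

$$
H(y)\ge\frac{\beta_3y^4}4\ge\frac{\beta_3v^3}{4h(v)}\,y\,h(y).
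$$

Letting $T\to\infty$ in $\mathcal D[C]=\mathcal D[C_1]+\mathcal D[C_2]$ and dividing by $E$, we obtain

$$
\frac{\beta_3v^3}{2h(v)}\le1-\alpha'+B\varepsilon .
$$

By (A.2), as $g\downarrow1$ the left side tends to $1/2$ and the right side tends to $1-\alpha'<1/2$, uniformly over solutions. This is a contradiction for $g$ close to 1. ∎

## F Proof of Theorem 4

**Moments of the resolvents.** The element $XD(\omega)$ is R-diagonal. The spectral radius of an R-diagonal element equals its $L^2$ norm (Haagerup and Larsen, 2000), which here is $\sqrt{K(\omega)}$. Thus $W(\omega)=\sum_{n\ge0}(XD(\omega))^n$ converges in norm for $\omega\ne0$.

Write $W_i=W(\omega_i)$, $D_i=D(\omega_i)$ and $K_{ij}=\operatorname{tr}D_iD_j^*$. We expand $\operatorname{tr}(W_1W_1^*\cdots W_\ell W_\ell^*)$ by the free Wick formula (Nica and Speicher, 2006, Lecture 14). This formula sums over noncrossing pairings of the letters $X$ with the letters $X^*$. Each region cut out by the chords contributes the trace of the $D$ factors that it contains.

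Collapse each factor $W_i$ or $W_i^*$ to a vertex, and merge parallel chords. A pairing then corresponds to a unique noncrossing bipartite graph $\Gamma$ on $2\ell$ points of a circle, together with a multiplicity $n\ge1$ for each edge.

An edge of multiplicity $n$ between $W_i$ and $W_j^*$ encloses $n-1$ thin regions, each of weight $K_{ij}$. The other regions contain $2|\Gamma|$ factors $D_i$ or $D_i^*$ in total, where $|\Gamma|$ is the number of edges. Their arrangement does not depend on the multiplicities. Calling their total weight $\Theta_\Gamma$, we obtain

$$
\operatorname{tr}(W_1W_1^*\cdots W_\ell W_\ell^*)=\sum_\Gamma\Theta_\Gamma\prod_{(i,j)\in\Gamma}\frac1{1-K_{ij}}, \tag{F.1}
$$

with $|\Theta_\Gamma|\le1$ and $|\Theta_\Gamma-1|\le2|\Gamma|\max_i\operatorname{tr}|1-D_i|$.

A noncrossing bipartite graph on $2\ell$ points of a circle has at most $3\ell-2$ edges. Therefore

$$
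\operatorname{tr}\bigl(W(\omega)W(\omega)^*\bigr)^\ell\lesssim(1-K(\omega))^{-(3\ell-2)},\qquad\ell=1,2,3 . \tag{F.2}
$$

The residual spectral measure is $S=g^{-2}\nu+a^2\sigma^2\hat b\,d\omega/2\pi$. It is finite, and by (D.5),

$$
S([-\omega,\omega])\asymp\omega^{3\alpha/2}\qquad(\omega\to0). \tag{F.3}
$$

We use two standard facts about positive operators (Fack and Kosaki, 1986): $\mathcal N_P$ is monotone in $P$, and $\mathcal N_{P+Q}(2\lambda)\le\mathcal N_P(\lambda)+\mathcal N_Q(\lambda)$. Let $\omega_0$ be small and put $\Delta=\omega_0^\alpha$.

**Upper bound.** Split (4.1) at $|\omega|=\omega_0$ into $\Sigma_{\rm low}+\Sigma_{\rm high}$. Summing over dyadic shells with (A.4), (F.2) and (F.3) gives

$$
\operatorname{tr}\Sigma_{\rm low}\lesssim\int_{|\omega|\le\omega_0}\frac{S(d\omega)}{1-K}\lesssim\Delta^{1/2},\qquad\|\Sigma_{\rm high}\|_2\lesssim\int_{|\omega|>\omega_0}\frac{S(d\omega)}{(1-K)^2}\lesssim\Delta^{-1/2}.
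$$

These estimates also prove that (4.1) converges in $L^1$. At $\lambda=\Delta^{-3/2}$, Markov's inequality gives

$$
\mathcal N_\Sigma(2\lambda)\lesssim\frac{\Delta^{1/2}}\lambda+\frac{\Delta^{-1}}{\lambda^2}=2\lambda^{-4/3}.
$$

**Lower bound.** By (F.3), there is a fixed $L$ such that the band $\omega_0/L\le|\omega|\le\omega_0$ has $S$-measure $\asymp\Delta^{3/2}$. Let $P\le\Sigma$ be the contribution of this band to (4.1).

For $\omega_1,\omega_2$ in the band, we have $1-K(\omega_i)\asymp\Delta$ and

$$
\operatorname{tr}|1-D_i|\le\mathbb E\min(1,\omega_0\tau)\lesssim\Delta .
$$

Together with $|K_{12}|\le\sqrt{K(\omega_1)K(\omega_2)}$, this gives $|1-K_{12}|\asymp\Delta$. For $\ell=2$, the only graph with four edges is the square. Hence (F.1) becomes

$$
\operatorname{tr}(W_1W_1^*W_2W_2^*)=\frac{1+O(\Delta)}{(1-K_{11})(1-K_{22})\,|1-K_{12}|^2}+O(\Delta^{-3})\gtrsim\Delta^{-4}.
$$

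Integrating this bound, and using (F.2) with the triangle inequality in $L^1$ and $L^3$, we find

$$
\operatorname{tr}P\lesssim\Delta^{1/2},\qquad\operatorname{tr}P^2\gtrsim\Delta^{-1},\qquad\operatorname{tr}P^3\lesssim\Delta^{-5/2}.
$$

Hölder's inequality gives, for every $\lambda>0$,

$$
\operatorname{tr}P^2\le\lambda\operatorname{tr}P+(\operatorname{tr}P^3)^{2/3}\,\mathcal N_P(\lambda)^{1/3}.
$$

Take $\lambda$ to be a sufficiently small constant times $\Delta^{-3/2}$. The first term on the right is then at most half of the left side, and

$$
\mathcal N_\Sigma(\lambda)\ge\mathcal N_P(\lambda)\gtrsim\Delta^2\asymp\lambda^{-4/3}.
$$

Since $\omega_0$ can be any small number, both bounds hold for all large $\lambda$. ∎
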